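# Boundary Effects at the Noise Level: A Frequency-by-Frequency Guarantee for Least-Squares Forecasting of Noisy Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meynard and Wu proposed to reduce boundary effects in real-time time-frequency (TF) analysis by extending the signal with an iterated least-squares forecast. In practice the model order $M$, the training size $K$ and the horizon $L$ are comparable, a regime that their analysis does not cover. We prove that the method works in this regime, for every fixed ratio $K/M>1$. The signal is a sum of boundedly many sine waves with arbitrary amplitudes and frequencies, plus a remainder of energy $O(\sigma^2)$, observed in Gaussian white noise of variance $\sigma^2$. For Gevrey windows, near any prescribed frequency, the short-time Fourier transform then has error $O(\sigma/\sqrt L)$ in probability up to the last sample. This is the order of the error far from the boundary. For the adaptive harmonic model with separated components, real-time synchrosqueezing consequently attains the minimax rates. The proof rests on a local law for the least-squares prediction polynomial.

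## I. Introduction

A real-time monitor of an oscillatory signal has to report what the signal is doing now. Windowed representations, such as the short-time Fourier transform (STFT) and the synchrosqueezing transform (SST) [1], [2], are least reliable at that instant, because half of the window covers samples that have not yet been recorded. Replacing them by zeros causes an error of the size of the signal itself.

One remedy is to forecast the missing samples [3], [4]. The algorithm SigExt of Meynard and Wu [4] fits a linear recurrence of order $M$ to $K$ equations by ordinary least squares and iterates it $L$ times. Their theorem bounds the bias and covariance of the forecast for sine waves on a frequency grid, with $M$ and $L$ fixed and $K\to\infty$. Its bounds contain factors $M^L$ and $1/\sigma^2$. Their experiments on respiration use instead $M\approx1.5L$ and $K\approx2.5M$. There they observe that a forecast of modest quality still gives a good TF representation. They leave a proof of the boundary effect reduction, and the choice of $K$ for nonstationary signals, to future work.

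Related theory falls into two groups. The first concerns ordinary least squares with an order much smaller than the sample size, as in [5]. It relies on the sample covariance being close to its expectation. When $K\asymp M$ this fails badly: even for white noise, the smallest eigenvalue of the sample covariance tends to zero [6]. The second group modifies the estimator, by rank truncation [7] or by convex constraints on the filter [8]–[10]. The latter works give time-domain guarantees without frequency separation, and we borrow their signal model. They do not apply to the unconstrained recurrence, whose spurious modes may grow when it is iterated.

In this paper we analyze SigExt unmodified, with $K\asymp M$ and $K/M$ bounded below by a constant larger than one. For locally harmonic signals in Gaussian white noise, we obtain three results.

1. *A local law.* The prediction polynomial is close to $1$ at points whose distance to the unit circle is large compared with $1/M$.
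2. *A boundary error at the noise level.* For Gevrey windows and $L\asymp M$, the STFT error near any prescribed frequency is of order $\sigma/\sqrt L$. For slightly shorter windows, the bound holds at all frequencies at once, up to an arbitrarily small power of $M$.
3. *A rule for nonstationary signals.* If separated components vary at speed $\varepsilon$ and $\sigma$ is fixed, the choice $K\asymp\varepsilon^{-2/5}$ gives rates at the last sample that cannot be improved even by observing the future.

The main idea is to treat the normal equations, written in the frequency domain, as an elliptic equation in a degenerate random medium. We then follow a strategy from quantitative stochastic homogenization, due to Gloria and Otto [11] and Gloria, Neukamm and Otto [12], and extended to degenerate media by Bella and Kniely [13]. It combines a small gain of regularity with a concentration inequality. Here the equation is nonlocal and its coefficients are essentially of rank one, so ellipticity itself has to be proved.

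Section II recalls the algorithm, Section III states the results, and Section IV discusses their limits. The proofs are in the Supplementary Materials below.

## II. Algorithm

### A. Step 1: Extension by Forecasting

Let $N=K+M$. We index the observations $x[n]$ so that $x[N]$ is the latest. SigExt computes the polynomial $a(\zeta)=1+\sum_{j=1}^Ma[j]\zeta^j$ that minimizes
$$\sum_{n=M+1}^N|(a*x)[n]|^2,\qquad (a*x)[n]=\sum_{j=0}^Ma[j]\,x[n-j].$$
Under the model below, the minimizer is almost surely unique. The extended signal is defined by
$$\tilde x[n]=x[n]\quad(n\le N),\qquad (a*\tilde x)[n]=0\quad(n>N).$$
The matrix $\tilde{\mathbf A}$ of [4] is the companion matrix of this recurrence. Its nonzero eigenvalues are the reciprocals of the zeros of $a$.

### B. Step 2: Extended Time-Frequency Representation

For a window $g$ supported in $[-1,1]$, the STFT of a sequence $f$ is
$$V^g_f(t,\omega)=\frac1L\sum_n g\Big(\frac{n-t}L\Big)f[n]\,e^{-i\omega(n-t)}.$$
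We omit $g$ when it is clear. The algorithm returns $V_{\tilde x}(t,\omega)$ for $t\le N$.

We call $g$ a *Gevrey window* if $\|g^{(m)}\|_\infty\le C^{m+1}(m!)^{1/\theta}$ for all $m$, for some $C$ and some $\theta\in(0,1)$. The usual bump $\exp(-1/(1-t^2))$ is an example.

## III. Theoretical Performance

### A. Signal Model

We observe $x=z+\sigma w$, where $z$ is deterministic and $\sigma>0$. The noise $w$ is standard Gaussian and white, either real or circular complex. Fix an integer $J\ge1$ and $\gamma\in(0,1/4)$. We make two assumptions.

**(A1)** $\gamma N\le M\le(\frac12-\gamma)N$ and $1\le L\le N/\gamma$.

**(A2)** $z=z_0+z_1$, with both parts real if the noise is real, where
$$q*z_0=0,\quad q(\zeta)=\prod_{j=1}^J(1-\lambda_j\zeta),\quad|\lambda_j|=1,\qquad\sum_{n=1-2L}^{N+L}|z_1[n]|^2\le\frac{\sigma^2}\gamma.$$

For small $\gamma$, assumption (A1) allows any fixed ratios $K/M>1$ and $L/M$. In (A2), the amplitudes are arbitrary and the $\lambda_j$ may be arbitrarily close. They may also coincide, which gives polynomial envelopes.

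Constants $C,c>0$ depend only on $\gamma$, $J$, the window, and the exponents $p,\eta$ where these appear. In Theorems 1 and 2 they do not depend on $\sigma$ or on the signal.

### B. The Forecasting Filter

**Theorem 1.** *Assume (A1) and (A2), and let $p,\eta>0$. For every $|\zeta|\le1$ and $1\le T\le N$,*
$$\mathbb P\Big\{|a(\zeta)-1|>T\big(1+N(1-|\zeta|)\big)^{-1/2+\eta}\Big\}\le CT^{-p}.$$
*Moreover, with probability at least $1-CN^{-p}$, we have $\max_{|\zeta|=1}|a(\zeta)|\le N^\eta$, and every eigenvalue of $\tilde{\mathbf A}$ has modulus at most $1+N^{-1+\eta}$.*

*Proof.* See Section S2. ∎

The exponent $1/2$ is the one that independent centered coefficients of size $N^{-1/2}$ would give. Good conditioning alone would not yield such a bound: orthogonal polynomials on the circle can grow like a power of their degree even for weights bounded above and below [14].

### C. Performance of the Boundary Effects Reduction

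Define the boundary error
$$\mathcal D(\omega)=\max_{N-L\le t\le N}|V_{\tilde x}(t,\omega)-V_z(t,\omega)|.$$
Here $V_z$ uses the noise-free signal, including its true future.

**Theorem 2.** *Assume (A1) and (A2), and let $p,\eta>0$.*

*(i) Let $g$ be a Gevrey window and $L\ge\gamma N$. For every $\omega_0$ and $1\le T\le N$,*
$$\mathbb P\Big\{\sup_{|\omega-\omega_0|\le T/N}\mathcal D(\omega)>e^T\frac\sigma{\sqrt L}\Big\}\le CT^{-p}.$$

*(ii) Let $g$ have bounded variation and $L\le N^{1-\eta}$. Then*
$$\mathbb P\Big\{\sup_\omega\mathcal D(\omega)>N^\eta\frac\sigma{\sqrt L}\Big\}\le CN^{-p}.$$

*Proof.* See Section S3. ∎

If the future samples were observed, the error $V_x-V_z$ would have standard deviation of order $\sigma/\sqrt L$. Part (i) gives the same order in probability, with no logarithmic loss. This accounts for the observation in [4]. The forecast samples need not be accurate individually, because their errors cancel at any prescribed frequency as measurement noise does.

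### D. Adaptive Harmonic Model

Consider real noise and the signal
$$z[n]=\sum_{j=1}^{J_0}A_j(n)\cos\phi_j(n),\qquad|A_j'|\le\varepsilon,\quad|\phi_j''|\le\varepsilon,\quad|A_j(N)|\le1/\gamma. \tag{1}$$
Put $\omega_j=\phi_j'(N)$ and $z_0[n]=\sum_jA_j(N)\cos(\phi_j(N)+\omega_j(n-N))$. Then $|z-z_0|\le C\varepsilon N^2$ on the range in (A2). Hence Theorems 1 and 2 apply, with $J=2J_0$ and a smaller $\gamma$, whenever $N=O((\sigma/\varepsilon)^{2/5})$.

The SST at time $N$ moves the coefficient $V_{\tilde x}(N,\omega)$ to the frequency
$$\hat\omega=\omega-\frac1L\operatorname{Im}\frac{V^{g'}_{\tilde x}(N,\omega)}{V^g_{\tilde x}(N,\omega)}.$$
We select the coefficients to be moved by thresholding the last column that needs no forecast:
$$\mathcal M=\{\omega:|V_x(N-L,\omega)|\ge\gamma/4\}.$$

**Corollary 1.** *In model (1), suppose that $A_j(N)\ge\gamma$ and that the $2J_0$ numbers $\pm\omega_j$ are $\gamma$-separated modulo $2\pi$. Let $g$ be a real Gevrey window with $\int g=1$. Fix $\sigma$, assume (A1), and let $\varepsilon\to0$ with $L\asymp N\asymp\varepsilon^{-2/5}$.*

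*With probability tending to one, $\mathcal M$ contains every $\pm\omega_j$ and lies within $C/L$ of these points. Uniformly over the model and over the $\omega\in\mathcal M$ near $\omega_j$,*
$$\hat\omega=\phi_j'(N)+O_{\mathbb P}(\varepsilon^{3/5}),\qquad 2V_{\tilde x}(N,\hat\omega)=A_j(N)e^{i\phi_j(N)}+O_{\mathbb P}(\varepsilon^{1/5}).$$
*Provided the separation condition can be met strictly, no estimator improves either rate uniformly, even if it observes $x[n]$ for all $n\in\mathbb Z$.*

*Proof.* See Section S4. ∎

## IV. Conclusion

For locally harmonic signals in Gaussian white noise, plain least-squares forecasting brings the boundary error at a prescribed frequency down to the noise level, with the proportions of $M$, $K$ and $L$ used in practice.

Several limits remain. When $L\asymp N$, we need a Gevrey window, and the bound is in probability on a prescribed narrow band. We claim neither a mean-square bound nor uniformity over all frequencies in that case. The constants are not explicit, and the remainder in (A2) must be small relative to the noise.

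---

# Supplementary Materials

## S1. Preliminaries

### A. Notations

*Reductions.* We may assume that $N$ is large. By the Cauchy–Schwarz inequality for the Gaussian likelihood ratio, an event of probability $\epsilon$ under the signal $z_0$ has probability at most $e^{1/\gamma}\sqrt\epsilon$ under $z$. Also $|V_z-V_{z_0}|\le C\sigma/\sqrt L$. Since $p$ is arbitrary, we may assume $z=z_0$ in both theorems.

Until Section S4, we divide the data by $\sigma\sqrt N$ and keep the same letters. Thus $x=z+w$ with $\mathbb E|w[n]|^2=1/N$, and the target $\sigma/\sqrt L$ becomes $1/\sqrt{NL}$.

*The frequency grid.* Put $\zeta_k=e^{2\pi ik/N}$, $\langle k\rangle=1+\operatorname{dist}(k,N\mathbb Z)$ and $J'=J+3$. Distances between indices are cyclic. A grid function $F=(F_k)_{k\in\mathbb Z/N\mathbb Z}$, with values in $\mathbb C$ or $\mathbb C^2$, has norm $\|F\|^2=\sum_k|F_k|^2$ and periodic coefficients $F[n]=N^{-1}\sum_kF_k\zeta_k^{-n}$. Products are pointwise, and a polynomial is identified with its values on the grid.

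Let $P$ be the orthogonal projection that keeps the coefficients $1,\dots,M$. Its kernel satisfies $|P_{kl}|\le C/\langle k-l\rangle$. Set $x_k=\sum_{n=1}^Nx[n]\zeta_k^n$, define $w_k$ likewise, and put
$$H_xu=(1-P)(xu),\qquad H_wu=(1-P)(wu),\qquad\xi_k=(w_k,-1).$$
If $\deg u\le M$, the coefficients of $H_xu$ are $(u*x)[n]$ for $M<n\le N$. Thus $a$ minimizes $\|H_xa\|$.

*The noise laws.* For $\alpha\in[0,1]$, let $\mathbb P_\alpha$ be the law of $\sqrt\alpha\,w^{\mathbb R}+\sqrt{1-\alpha}\,w^{\mathbb C}$, formed from independent real and circular noises. Under each $\mathbb P_\alpha$, the pairs $(w_k,w_{-k})$, $0\le k\le N/2$, are independent. Each $w_k$ with $k\not\equiv-k$ is standard circular Gaussian.

*Moments.* For deterministic $b$, we write $Y\prec b$ if $\|Y\|_{L^p}\le C_pb$ for every $p$, uniformly in $\alpha$ and in all indices. The letter $X$ denotes a variable with $1\le X\prec1$, which may change from line to line. If $Y_k\prec1$, then for deterministic $f$, $k_0$ and $\eta>0$,
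$$\|Yf\|\prec\|f\|,\qquad|Y_k|\le X\langle k-k_0\rangle^\eta\quad\text{for all }k.$$
These follow from Minkowski's inequality and from summing high moments. We use them without comment.

*Cauchy multipliers.* For $R=N(1-|\zeta|)\ge1$, let $\kappa_k=1/(1-\zeta\bar\zeta_k)$. If $\zeta_{k_0}$ is a grid point nearest to $\zeta$, then
$$|\kappa_k|\asymp\frac N{R+\langle k-k_0\rangle},\qquad(\kappa F)[n]=\sum_{j\ge0}\zeta^jF[n+j]. \tag{2}$$
The identity $[P,\kappa]=-\kappa[P,\kappa^{-1}]\kappa$, with the inner commutator evaluated on monomials, gives
$$([P,\kappa]F)_k=\zeta\kappa_k\big(\zeta_k^M(\kappa F)[M+1]-(\kappa F)[1]\big). \tag{3}$$
This is the classical displacement structure of Toeplitz systems [15].

### B. Lemmas

**Lemma 1 (Polynomials).**

*(a) Suppose the exponents of $F$ lie in a subinterval of $[0,N]$ of length at most $(1-\gamma)N$. For $|\zeta-\zeta_k|\le10/N$,*
$$|F(\zeta)|\le C\max_l\langle l-k\rangle^{-J'}|F_l|.$$

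*(b) Let $\mathcal N$ be the union of the discs $|\zeta-\bar\lambda_j|\le1/N$. Let $F$ be a Laurent polynomial, and let $I\subset[0,N]$ be an interval of at least $\gamma N$ integers. There is a polynomial $F^\sharp$ with exponents in $I$ such that $q$ divides $F-F^\sharp$ and $|F_k^\sharp|\le h_k\sup_{\mathcal N}|F|$. Here $h$ does not depend on $F$, and $\|h\|\le C$.*

*Proof.* (a) Let $\chi$ be a smooth cutoff equal to one on the interval rescaled by $1/N$, and supported in its $\gamma/3$-neighborhood. Then
$$F(\zeta)=\sum_lF_l\,\frac1N\sum_{n\in\mathbb Z}\chi(n/N)(\zeta/\zeta_l)^n.$$
Repeated summation by parts bounds the coefficient of $F_l$ by $C\langle l-k\rangle^{-J'-2}$.

(b) After multiplying by a monomial, we may assume that $I$ starts at $0$. Put $m=\lfloor|I|/J\rfloor$ and $Q(\zeta)=\prod_j(1-(\lambda_j\zeta)^m)$, a multiple of $q$.

Only boundedly many zeros of $Q$ lie within $2/N$ of each $\bar\lambda_j$. We can therefore choose a disc around each $\bar\lambda_j$, of radius in $[1/(2N),1/N]$, whose boundary stays at distance $c/N$ from all zeros. On the boundary $\mathcal C$ of the union of these discs, $|Q|\ge c$. Hermite's formula
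$$F^\sharp(\zeta)=\frac1{2\pi i}\oint_{\mathcal C}\frac{F(t)}{Q(t)}\,\frac{Q(t)-Q(\zeta)}{t-\zeta}\,dt$$
defines a polynomial of degree less than $|I|$, and $(F-F^\sharp)/Q$ is analytic inside $\mathcal C$. For $|\zeta|=1$, the last quotient is at most $CN/(1+N|t-\zeta|)$. So we may take $h_k=C\sum_j(1+N|\zeta_k-\bar\lambda_j|)^{-1}$. ∎

The next lemma says that the values $w_l$ cannot be fitted locally by a rational function of degree $M+J$. It is the step that requires $K/M>1$. The proof combines a net with a small-ball estimate, as is usual for smallest singular values [16].

Let $\mathcal U_k$ be the set of pairs $U=(u,v)^T$ of polynomials of degree at most $M+J$ such that $|U_k|=1$ and $|U_l|\le\langle l-k\rangle^{J'}$ for all $l$. Let $r_k$ be the least integer $r\ge1$, possibly infinite, such that every $U\in\mathcal U_k$ has $|\xi_lU_l|\ge e^{-r}$ for some $l$ within $r$ of $k$. The event $\{r_k>r\}$ depends only on the $w_l$ with $l$ within $r$ of $k$.

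**Lemma 2 (Local nondegeneracy).** *For $1\le r\le N$, we have $\mathbb P_\alpha\{r_k>r\}\le Ce^{-cr^2}$.*

*Proof.* By monotonicity, it suffices to treat large $r\le N/5$. One of the runs $k\pm\{1,\dots,r\}$ lies strictly between consecutive multiples of $N/2$, so it carries independent circular variables. We treat the plus sign, the other case being symmetric.

Relabel $k$ as $0$. In this proof, $u(\nu)$ denotes the value of $u$ at $\zeta_ke^{2\pi i\nu/N}$, and likewise for $v$. These functions have frequencies in $[0,\mu]$, where $\mu=(M+J)/N\le(1-\gamma)/2$. Put $\delta=\gamma/24$.

Outside an event of probability $Ce^{-cr^2}$, we have $|w_l|\le r$ for $0\le l\le r$. Suppose that this holds and that some $U\in\mathcal U_k$ satisfies
$$|w_lu(l)-v(l)|<e^{-r},\qquad0\le l\le r. \tag{4}$$

*Step 1: a scale on which $u$ is not too small.* Since $|U_0|=1$, (4) gives $|u(0)|\ge1/(3r)$. Lemma 1(a) gives $|u(\nu)|\le C(1+|\nu|)^{J'}$ on $\mathbb R$.

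Let $\rho_0=2^{-m}r$, where the constant $m$ is chosen below. Apply the Poisson–Jensen inequality first to $e^{-2\pi i\mu\nu}u(\nu)$ in $\operatorname{Im}\nu<\rho_0/2$, and then to $u$ in $\operatorname{Im}\nu>0$. This yields
$$\log|u(0)|\le\pi\mu\rho_0+\frac1\pi\int\frac{\rho_0\log|u(\nu)|}{\rho_0^2+\nu^2}\,d\nu.$$
Writing $\log^-=\max(0,-\log)$, we get $\int(\rho_0^2+\nu^2)^{-1}\log^-|u|\,d\nu\le10$ for large $r$.

The sum of $\rho^{-2}\min(1,\rho^4/\nu^4)$ over $\rho\in\{2\rho_0,4\rho_0,\dots,r\}$ is at most $C/(\rho_0^2+\nu^2)$, with $C$ absolute. If $m$ is large enough in terms of $\gamma$, one of these $m$ scales therefore satisfies
$$\int\min(1,\rho^4/\nu^4)\log^-|u(\nu)|\,d\nu\le\gamma\delta^2\rho^2/8. \tag{5}$$
It suffices to bound the probability for each fixed $\rho$.

*Step 2: a net.* Put $n=\lfloor\delta^2\rho\rfloor$ and $\epsilon=e^{-n}$. With $\operatorname{sinc}\nu=\sin(\pi\nu)/(\pi\nu)$, we use the sampling kernel of [17],
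$$\varphi_b(\nu)=\operatorname{sinc}(b\nu)\operatorname{sinc}^n(\delta\nu/n),\qquad|\varphi_b(\nu)|\le\pi^{-n}(\delta\rho/|\nu|)^n.$$
Its Fourier transform equals $1/b$ up to frequency $(b-\delta)/2$ and vanishes beyond $(b+\delta)/2$. Its tails over $|\nu|\ge\delta\rho$, summed against any fixed power of $r+|\nu|$, are at most $r^C\pi^{-n}\le\epsilon$.

For $b=\mu+2\delta$, Poisson summation shows that $F(\nu)=e^{-i\pi\mu\nu}u(\nu)$ equals $\sum_jF(j/b)\varphi_b(\nu-j/b)$. On $[0,\rho]$, the function $u$ is thus determined up to $\epsilon$ by the samples with $j/b\in[-\delta\rho,(1+\delta)\rho]$. There are $m_1\le(\mu+5\delta)\rho$ of them, each of size at most $r^C$.

Consequently, the first components of elements of $\mathcal U_k$ that satisfy (5) contain a deterministic $3\epsilon$-net, for the supremum norm on $[0,\rho]$, of cardinality at most $(r^C/\epsilon)^{2m_1}$.

*Step 3: elimination of $v$.* Now take $b=1-\mu-2\delta$. Let $\psi_1,\dots,\psi_{m_2}$ be an $L^2(\mathbb R)$-orthonormal basis of the span of
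$$e^{i\pi(1+\mu)\nu}\varphi_b(\nu-j/b),\qquad j/b\in[2\delta\rho,(1-2\delta)\rho].$$
These functions are independent, because $\varphi_b(j/b)=\mathbf 1_{j=0}$. Hence $m_2\ge(1-\mu-7\delta)\rho$ and $m_2-m_1\ge\gamma\rho/2$.

Their spectra lie in $[\mu+\delta/2,1-\delta/2]$, so Bessel's inequality gives $\sum_i|\psi_i|^2\le1$. Evaluating at the points $j/b$ shows that the coefficients of each $\psi_i$ in the spanning family have modulus at most one. The tail bound of Step 2 therefore applies to $\psi_i$ outside $[1,\rho]$. In particular,
$$\sum_i|\psi_i(\nu)|^2\le\min(1,\rho^4/\nu^4).$$
Poisson summation gives
$$\sum_{l\in\mathbb Z}v(l)\overline{\psi_i(l)}=0,\qquad\sum_{l\in\mathbb Z}|u(l)|^2\overline{\psi_i(l)}\psi_j(l)=\int|u|^2\bar\psi_i\psi_j=:\Sigma'_{ij}(u).$$
Define $\mathbf g(u)_i=\sum_{1\le l\le\rho}w_lu(l)\overline{\psi_i(l)}$. By (4), the first identity and the tail bound, some net point $u'$ satisfies $|\mathbf g(u')|\le t$, where $t=r^C\epsilon$.

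*Step 4: small-ball estimate.* For a fixed net point $u'$, the vector $\mathbf g(u')$ is circular Gaussian. Its covariance $\Sigma$ satisfies $\Sigma+t^2\ge\Sigma'(u')$, by the second identity and the tail bound. Jensen's inequality in an eigenbasis of $\Sigma'$, together with (5), gives
$$\log\det\Sigma'\ge\int\sum_i|\psi_i|^2\log|u'|^2\ge-\gamma\delta^2\rho^2/4.$$
Therefore
$$\mathbb P\{|\mathbf g(u')|\le t\}\le e\,\mathbb Ee^{-|\mathbf g(u')|^2/t^2}=\frac{e\,t^{2m_2}}{\det(t^2+\Sigma)}\le e\,t^{2m_2}e^{\gamma\delta^2\rho^2/4}.$$
The union bound over the net is at most $\exp(C\rho\log r-\gamma n\rho+\gamma\delta^2\rho^2/4)\le e^{-cr^2}$. ∎

We now introduce a tiny regularization, which is used only in the proof. Put $\tau=e^{-N}$, $\mathbf e_1=(1,0)^T$, and
$$W_k=\xi_k^*\xi_k+\tau^2\mathbf e_1\mathbf e_1^*,\qquad y_k(U)=(U_k^*W_kU_k)^{1/2}.$$
Define the weights
$$\Lambda_l=|\xi_l|\sum_{r=1}^Ne^{2r}\,\#\{k\text{ within }r\text{ of }l:\ r_k\ge r\},\qquad\Gamma_k=\max_l\frac{\Lambda_l}{\langle l-k\rangle}.$$
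Let $\Omega=\{\max_kr_k\le N\}$. By Lemma 2, $\mathbb P_\alpha(\Omega^c)\le Ce^{-cN^2}$.

**Lemma 3 (Ellipticity).**

*(a) We have $1\le|\xi_k|\le\Lambda_k\le\Gamma_k\prec1$. For every deterministic set $S$, $\sum_{k\in S}(\Lambda_k^2-\mathbb E\Lambda_k^2)\prec|S|^{1/2}$.*

*(b) Every pair $U$ of polynomials of degree at most $M+J$ satisfies*
$$|U_k|\le C\max_l\langle l-k\rangle^{-J'}\Lambda_l\,y_l(U).$$
*On $\Omega$, this also holds with $|\xi_lU_l|$ in place of $y_l(U)$.*

*(c) On $\Omega$, $\|u/\Gamma\|\le C\|H_xu\|$ whenever $\deg u\le M$.*

*Proof.* (a) By Lemma 2, the $r$th term of $\Lambda_l$ is $\prec e^{-r}$, which gives the moment bounds. This term depends only on the noise within $2r$ of $l$.

Expand $\Lambda_l^2$ as a sum over pairs $(r,r')$. For each pair, $S$ splits into at most $C(r+r')$ classes on which the corresponding terms are independent. By the Marcinkiewicz–Zygmund inequality, the centered sum of these terms is $\prec(r+r')e^{-r-r'}|S|^{1/2}$. Now sum over $r,r'$.

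(b) Assume $U\ne0$, and let $j$ maximize $\langle j-k\rangle^{-J'}|U_j|$. Then $U/|U_j|\in\mathcal U_j$. If $r_j\le N$, there is $l$ within $r_j$ of $j$ such that
$$|U_k|\le\langle j-k\rangle^{-J'}|U_j|\le\langle l-k\rangle^{-J'}(1+r_j)^{J'}e^{r_j}|\xi_lU_l|,$$
and $\Lambda_l\ge e^{2r_j}$. If $r_j>N$, use instead $|U_j|\le3|\xi_j|e^Ny_j(U)\le3\Lambda_jy_j(U)$.

(c) Since $q*z=0$, the grid functions $qH_xu$ and $wqu$ have the same coefficients for $M+J<n\le N$. Hence $qH_xu=\xi U$ for a pair $U=(qu,v)^T$ of degree at most $M+J$.

Let $q_k^+=\prod_j(N^{-1}+|\zeta_k-\bar\lambda_j|)$, so that $|q_l|\le Cq_k^+\langle l-k\rangle^J$. Part (b) and Lemma 1(a) give
$$|q(\zeta)u(\zeta)|\le Cq_k^+\max_l\langle l-k\rangle^{-3}\Lambda_l|(H_xu)_l|\qquad\text{for }|\zeta-\zeta_k|\le1/N.$$
Some circle around $\zeta_k$, of radius in $[1/(2N),1/N]$, stays at distance $c/N$ from the zeros of $q$. On this circle $|q|\ge cq_k^+$. The maximum principle yields
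$$|u_k|/\Gamma_k\le C\sum_l\langle l-k\rangle^{-2}|(H_xu)_l|,$$
and Young's inequality concludes. ∎

Let $G$ be the inverse of $PWP$ on the range of $P$, extended by zero. It is self-adjoint, and $\|G\|\le C\tau^{-2}\max_k|\xi_k|^2$. For fixed $N$, it is thus a smooth function of $(w_k)\in\mathbb C^N$ with polynomially bounded derivatives.

Fix an index $k_0$, and put $d_k=\langle k-k_0\rangle$ and $\|F\|_s=\|d^{s/2}F\|$.

**Lemma 4 (Bounds on $G$).** *There is $s\in(0,1/4]$, depending only on $\gamma$ and $J$, such that for all $F$,*
$$\|\Gamma^{-1}GF\|\le C\|\Gamma F\|,\qquad\|\Gamma^{-1}GF\|_{\pm s}\le X\|\Gamma F\|_{\pm s}. \tag{6}$$
*Moreover, for every $\eta>0$,*
$$\sum_k|G_{k,-k}|\,d_k^{-\eta}\prec1. \tag{7}$$

*Proof.* Put $U=GF$ and $y=y(U)$. Until $s$ is chosen, all constants are uniform in $s\in[0,1/4]$.

*The unweighted bound.* Lemma 3(b) gives $\|U/\Gamma\|_s\le C\|y\|_s$. Since $\|y\|^2=\langle F,U\rangle$, we get $\|y\|\le C\|\Gamma F\|$. This proves the first bound in (6).

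*A commutator estimate.* Let $S_i=\{k:2^i\le d_k<2^{i+1}\}$, and define
$$\|F\|_*^2=\sum_i2^{-i}\Big(\sum_{k\in S_i}d_k^{s/2}|F_k|\Big)^2\le C\|F\|_s^2.$$
For $t=\frac12\log(d_k/d_l)\ne0$,
$$\frac{d_k^s-d_l^s}{d_k-d_l}=(d_kd_l)^{(s-1)/2}\,\frac{\sinh st}{\sinh t}\le Cs\,(d_kd_l)^{(s-1)/2}e^{-|t|/2}.$$
As $|P_{kl}|\le C/|d_k-d_l|$, Young's inequality over the shells gives
$$|\langle F,[P,d^s]F'\rangle|\le Cs\,\|F\|_*\|F'\|_*. \tag{8}$$

*Averaging the weights.* For $l\in S_j$, we have $\sum_{k\in S_i}d_k^{s/2}\langle k-l\rangle^{-3}\le Cd_l^{s/2}2^{-|i-j|}$. Hence convolution with $\langle\cdot\rangle^{-3}$ is bounded for $\|\cdot\|_*$. Together with Lemma 3(b) and $|W_kU_k|\le C\Lambda_ky_k$, this gives
$$\|U\|_*+\|WU\|_*\le C\|\Lambda y\|_*.$$
By Lemma 3(a), $2^{-i}\sum_{S_i}\Lambda_k^2\le C+X2^{-i/4}$ for all $i$. The Cauchy–Schwarz inequality on each shell then yields
$$\|\Lambda y\|_*^2\le C\|y\|_s^2+X\|y\|^2. \tag{9}$$
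The essential point is that the first constant is deterministic.

*The weighted bound.* Test the equation $PWU=PF$ against $P(d^sU)$. We obtain
$$\|y\|_s^2=\langle F,d^sU\rangle+\langle F-WU,[P,d^s]U\rangle.$$
By (8) and (9),
$$\|y\|_s^2\le C\|\Gamma F\|_s\|y\|_s+Cs\big(\|F\|_s^2+\|y\|_s^2+X\|y\|^2\big).$$
Fix $s>0$ so small that $Cs\le1/2$. Then $\|y\|_s\le X\|\Gamma F\|_s$, which proves (6) for $+s$. The case $-s$ follows by duality.

*Proof of (7).* From $(1-GW)P=0$ and $P(1-WG)=0$ we obtain
$$[\kappa,G]=(1-GW)[\kappa,P]G+G[\kappa,P](1-WG).$$
By (3), this is a sum of boundedly many rank-one operators $N^{-1}f_1f_2^*$. Each $f_i$ is $Gh$ or $(1-GW)h$, for a deterministic $h$ with $|h_k|\le|\kappa_k|$. By (6), $\|f_i/\Gamma\|\prec\|\kappa\|\le CN/\sqrt R$. Hence
$$\sum_k|\kappa_k-\kappa_{-k}|\frac{|G_{k,-k}|}{\Gamma_k\Gamma_{-k}}\prec\frac NR.$$

Take $\zeta=1-R/N$ with $R\le N/4$ dyadic. Let $S$ be the shell of indices whose distance to $0$ lies in $[R,2R)$ and is at most $N/4$. On $S$ we have $|\kappa_k-\kappa_{-k}|\ge cN/R$, so
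$$\sum_{k\in S}\frac{|G_{k,-k}|}{\Gamma_k\Gamma_{-k}}\prec1.$$
Replacing $\zeta$ by $-\zeta$ treats the shells around $N/2$. At most three indices remain, and (6) covers them.

Finally, $\Gamma_k\Gamma_{-k}\le Xd_k^{\eta/2}$. At most $C\log(2D)$ shells meet $\{d_k\le D\}$, so $\sum_S\max_{k\in S}d_k^{-\eta/2}\le C$. This gives (7). ∎

Consider now the regularized problem without signal. The minimizer of $\langle WU,U\rangle$ over $\mathbf e_1+\operatorname{ran}P$ is
$$\Phi=\mathbf e_1-GW\mathbf e_1=(a^0,v^0)^T.$$
With $y^0=wa^0-v^0$, we have
$$\Psi:=W\Phi=(\bar wy^0+\tau^2a^0,\,-y^0)^T,\qquad P\Psi=0. \tag{10}$$
In particular, $y^0=H_wa^0$.

Under $\mathbb P_0$, the problem is invariant under shifts of $k$, so the means of $\Phi_k$ and $\Psi_k$ do not depend on $k$. Their second components are odd in $w$. Averaging over $k$, and using $\langle\Psi,\mathbf e_1\rangle=\langle W\Phi,\Phi\rangle\le\langle W\mathbf e_1,\mathbf e_1\rangle$, gives
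$$\mathbb E_0\Phi_k=\mathbf e_1,\qquad\mathbb E_0\Psi_k=c_N\mathbf e_1,\qquad0\le c_N\le2. \tag{11}$$

**Lemma 5 (Local law without signal).** *We have $|\Phi_k|\prec1$. If $R=N(1-|\zeta|)\ge1$ and $Z$ is a component of $(\kappa\Phi)[n]$ or $(\kappa\Psi)[n]$, then for every $\eta>0$,*
$$Z-\mathbb E_0Z\prec R^{-1/2+\eta}.$$

*Proof.* Let $\Theta_p=\sup_{\alpha,k}\|\Phi_k\|_{L^p(\mathbb P_\alpha)}$. It is finite for each $N$ and at least one. Choose $k_0$ as in (2), and assume $\eta\le s/2$.

*Step 1: derivatives.* We can write $Z=\langle\Phi,\phi\rangle$ or $Z=\langle\Psi,\phi\rangle$, where $\phi$ is deterministic and $|\phi_k|\le C/(R+d_k)$. Put $\psi=-G\phi$ in the first case and $\psi=\phi-GW\phi$ in the second. Denoting by a dot any derivative with respect to the noise, we have
$$\dot\Phi=-G\dot W\Phi,\qquad\dot\psi=-G\dot W\psi,\qquad\dot Z=\langle\dot W\Phi,\psi\rangle.$$
Let $\nabla_k$ be the gradient in $(\operatorname{Re}w_k,\operatorname{Im}w_k)$. It follows that
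$$|\nabla_kZ|\le C\Gamma_k|\Phi_k||\psi_k|,$$
$$\sum_k|\nabla_k\nabla_{-k}Z|\le C\sum_k\Gamma_k\Gamma_{-k}\big(|G_{k,-k}|+\mathbf 1_{k\equiv-k}\big)|\psi_k||\Phi_{-k}|.$$

Put $\varpi_k=(1+d_k/R)^{s/2}$. Since $\|\phi\|\le CR^{-1/2}$ and $\|\phi\|_s\le CR^{(s-1)/2}$, (6) gives $\|\varpi\psi/\Gamma\|\prec R^{-1/2}$. We use this bound, (7) with exponent $\eta/4$, and $\Gamma_k^2\Gamma_{-k}\le Xd_k^{\eta/4}$. The result is
$$|\nabla Z|+\sum_k|\nabla_k\nabla_{-k}Z|\le XR^{-1/2}\max_k\frac{d_k^{\eta/2}(|\Phi_k|+|\Phi_{-k}|)}{\varpi_k}. \tag{12}$$
For large $p$, the maximum has $L^p$ norm at most
$$2\Theta_p\Big(\sum_kd_k^{\eta p/2}\varpi_k^{-p}\Big)^{1/p}\le C\Theta_pR^{\eta/2+1/p}\le C\Theta_pR^\eta.$$

*Step 2: fluctuation and mean.* As a real vector, $(w_k)$ has covariance $\Sigma_\alpha=(1-\alpha)\Sigma_0+\alpha\Sigma_1\le\mathrm{Id}$. We use the Gaussian Poincaré inequality in $L^p$ [18] and Gaussian integration by parts:
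$$\|Z-\mathbb E_\alpha Z\|_{L^p}\le C_p\|\nabla Z\|_{L^p},\qquad\frac d{d\alpha}\mathbb E_\alpha Z=\frac12\sum_{i,j}(\Sigma_1-\Sigma_0)_{ij}\,\mathbb E_\alpha\partial_i\partial_jZ.$$
The matrix $\Sigma_1-\Sigma_0$ has bounded entries and only couples $k$ with $-k$. Thus (12) controls both the fluctuation of $Z$ and the change in its mean. By Hölder's inequality, for all large $p$,
$$\|Z-\mathbb E_0Z\|_{L^{p-1}(\mathbb P_\alpha)}\le C\Theta_pR^{-1/2+\eta}. \tag{13}$$

*Step 3: from averages to a point.* Take $\zeta=(1-R/N)\zeta_{k_0}$, and put
$$Y_R=|\zeta|\sum_{n\in\{1,M+1\}}\big(|(\kappa\Phi)[n]|+|(\kappa\Psi)[n]|\big).$$
We have $\kappa\Phi=(1-GW)(1-P)\kappa\Phi+G\kappa\Psi$. Since $(1-P)\Phi=\mathbf e_1$ and $P\Psi=0$, this becomes
$$\kappa\Phi=(1-GW)\big(\kappa\mathbf e_1-[P,\kappa]\Phi\big)+G[P,\kappa]\Psi.$$
By (3), the term without $G$ is at most $|\kappa_k|(1+Y_R)$. The operator $G$ is applied to a function $F$ with $|F_k|\le C\Gamma_k^2|\kappa_k|(1+Y_R)$. Using $\Gamma_k^3\le Xd_k^{s/4}$ and (6) for $-s$, we get
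$$|(GF)_{k_0}|\le X\|\Gamma F\|_{-s}\le XNR^{-1/2-s/4}(1+Y_R).$$
Dividing by $|\kappa_{k_0}|=N/R$ gives
$$|\Phi_{k_0}|\le XR^\beta(1+Y_R),\qquad\beta=\tfrac12-\tfrac s4, \tag{14}$$
with the same $X$ for all $R\in[1,N]$.

*Step 4: closing the estimate.* Put $\beta'=\frac12-\frac s8>\beta$. By (2) and (11), $|\mathbb E_0Z|\le4$. Hence (13) gives a constant $C_1$ such that
$$\mathbb P_\alpha\{Y_R>C_1\}\le(C\Theta_pR^{-\beta'})^{p-1}.$$
Let $R_*$ be the least $R\le N$, either a power of two or $N$ itself, with $Y_R\le C_1$. It exists because $Y_N=0$. The last display shows that $R_*^{\beta'}$ has weak $L^{p-1}$ norm at most $C\Theta_p$.

Take $p$ so large that $(p+1)\beta/\beta'<p-1$. Then (14) at $R=R_*$ gives
$$\|\Phi_{k_0}\|_{L^p}\le C\|R_*^\beta\|_{L^{p+1}}\le C\Theta_p^{\beta/\beta'}.$$
Taking the supremum over $k_0$ and $\alpha$, we find $\Theta_p\le C\Theta_p^{\beta/\beta'}$. Hence $\Theta_p\le C$, and (13) completes the proof. ∎

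## S2. Proof of Theorem 1

In this section, all estimates are on $\Omega$. In statements with $\prec$, the variables are set to zero outside $\Omega$.

### A. Adding the Signal

Let $\mathcal V=\{f:q*f=0\}$, a space of dimension $J$. For $f\in\mathcal V$, put $f^\flat(\zeta)=\sum_{n=M+1}^Nf[n]\zeta^n$.

View $y^0$ as a polynomial with exponents in $[M+1,N]$. Lemmas 5 and 1(a) give $\sup_{\mathcal N}(|a^0|+|y^0|)\prec1$. Apply Lemma 1(b) to $a^0$ with $I=[1,M]$, and to $y^0$ with $I=[M+1,N]$. We obtain $a^\sharp$ and $y^\sharp$ with $|a_k^\sharp|+|y_k^\sharp|\le Xh_k$.

The polynomial $b=a^0-a^\sharp$ has $b(0)=1$ and is divisible by $q$. Hence $b*z=0$, and
$$H_xb=(y^0-y^\sharp)+y^\sharp-H_wa^\sharp.$$
Since $q$ divides $y^0-y^\sharp$ and $|\lambda_j|=1$, this difference is orthogonal to every $f^\flat$.

Put $u=a-b$. Then $Pu=u$ and $H_xu=H_wu+(u*z)^\flat$. The normal equation $\langle H_xa,H_xu\rangle=0$ and (10) give
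$$\|H_xu\|^2=-\langle H_xb,H_xu\rangle=\langle\tau^2a^0+\bar wy^\sharp,u\rangle-\langle y^\sharp-H_wa^\sharp,H_xu\rangle.$$
By Lemma 3(c),
$$c\|u/\Gamma\|\le\|H_xu\|\le C\|\Gamma(\tau^2a^0+\bar wy^\sharp)\|+\|y^\sharp\|+\|wa^\sharp\|\prec1.$$
In particular,
$$\|(a-a^0)/\Gamma\|\prec1. \tag{15}$$

Next let $f=a*z=u*z\in\mathcal V$. From $f^\flat=H_xu-H_wu$ we get
$$\|f^\flat\|^2\le\|H_xu\|\,\|f^\flat\|+\|u/\Gamma\|\,\|\Gamma^2f^\flat\|.$$
Expanding $f^\flat$ in a deterministic orthonormal basis of $\mathcal V^\flat$ shows that $\|\Gamma^2f^\flat\|\le X\|f^\flat\|$. Hence $\|f^\flat\|\prec1$.

For $\ell\ge1$, apply Lemma 1(b) to $F=\zeta^{-\ell}$ with $I=[0,K-1]$. Then $f[N+\ell]=(F^\sharp*f)[N]$, and Parseval's identity gives
$$|f[N+\ell]|\le N^{-1}\|F^\sharp\|\,\|f^\flat\|\le XN^{-1}e^{2\ell/N}\qquad\text{for all }\ell\ge1. \tag{16}$$

### B. Estimates in the Disc

We treat $a$ together with the series
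$$B(\zeta)=\sum_{\ell\ge1}\big(f[N+\ell]+(wa)[\ell]\big)\zeta^\ell,$$
which will drive the forecasting error. Let $R=N(1-|\zeta|)\ge4$.

By (2), $a(\zeta)=(1-\zeta^N)(\kappa a)[0]$, and the second part of $B$ is $\zeta(\kappa wa)[1]$. By (15) and the Cauchy–Schwarz inequality, replacing $a$ by $a^0$ in these two expressions costs at most
$$X\|\Gamma^2/(R+d)\|\prec R^{-1/2}.$$
Since $wa^0=v^0+y^0$, Lemma 5 and (11) apply to the resulting expressions. By (16), the first part of $B$ is $\prec1/R$. Therefore
$$|a(\zeta)-1|+|B(\zeta)|\prec R^{-1/2+\eta}\qquad(R\ge4). \tag{17}$$

We also need a simultaneous version. Fix $\zeta_*$ on the unit circle, and put $D=N|\zeta-\zeta_*|\ge R$. Then
$$|a(\zeta)-1|+|B(\zeta)|\le XR^{-1/2}D^\eta\qquad\text{for all }\zeta\text{ with }R\ge5. \tag{18}$$
To see this, apply the submean inequality to $|a-1|^p$ and $|B|^p$ on discs of radius $1/N$. The $p$th power of the best constant in (18) is at most
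$$CN^2\int_{R\ge4}(|a-1|+|B|)^pR^{p/2}D^{-\eta p}\,d\mathrm{Area}.$$
By (17) with $\eta/2$, its expectation is at most $CN^2\int_{D\ge4}D^{-\eta p/2}\,d\mathrm{Area}$. This is bounded for large $p$.

Now (15) and Lemma 5 give $a_k\prec1$. By Lemma 1(a), $a(\zeta)\prec1$ for $0\le R\le4$. Together with (17), Markov's inequality and the bound on $\mathbb P(\Omega^c)$, this proves the first assertion of Theorem 1.

Lemma 1(a) and a union bound over $k$ give the bound on $\max_{|\zeta|=1}|a|$. Finally, (18) with exponent $\eta/8$ shows that, with probability at least $1-CN^{-p}$, the polynomial $a$ has no zero with $R\ge N^{\eta/2}$. This gives the eigenvalue bound. ∎

## S3. Proof of Theorem 2

### A. Expression of the Error

Let $w^\circ$ equal $w$ up to time $N$, and continue it afterwards by repeating $w[1],\dots,w[N]$ periodically. Abel summation gives, for $N-L\le t\le N$ and $|\omega-\omega_0|\le T/N$,
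$$|V_{w^\circ}(t,\omega)|\le\frac{CT}L\max_{m\le N+L}\Big|\sum_{n=N-2L}^mw^\circ[n]e^{-i\omega_0n}\Big|\prec\frac T{\sqrt{NL}}. \tag{19}$$
The last step is Doob's inequality, applied to boundedly many stretches of independent terms.

It remains to treat $\tilde x-z-w^\circ$, which vanishes up to time $N$. Let
$$\Delta(\zeta)=\sum_{\ell\ge1}(\tilde x-z-w^\circ)[N+\ell]\,\zeta^\ell.$$
The forecasting recurrence says exactly that $a\Delta=-B$ near $\zeta=0$. Define
$$\mathcal G(\zeta)=\sum_{\ell\in\mathbb Z}g\Big(\frac{N+\ell-t}L\Big)(e^{i\omega}\zeta)^{-\ell}.$$
By Cauchy's formula,
$$|V_{\tilde x-z-w^\circ}(t,\omega)|=\frac1{2\pi L}\Big|\oint\frac{B(\zeta)}{a(\zeta)}\,\mathcal G(\zeta)\,\frac{d\zeta}\zeta\Big|. \tag{20}$$
This holds for any simple contour around $0$ in $\{R\ge5\}$ such that $a$ has no zero on or inside it.

### B. Proof of (i)

We may assume that $T$ is large. The $m$th difference of the sampled window is at most $L^{-m}\|g^{(m)}\|_\infty$. Put $D_\omega=N|\zeta-e^{-i\omega}|$. For $1/2\le|\zeta|\le1$ and $m\le N$, summation by parts $m$ times gives
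$$|\mathcal G(\zeta)|\le CNe^{CR}(Cm^{1/\theta}/D_\omega)^m.$$
Choosing $m=\lfloor cD_\omega^\theta\rfloor$, we obtain
$$|\mathcal G(\zeta)|\le CN\exp(CR-cD_\omega^\theta). \tag{21}$$

Use (18) with $\zeta_*=e^{-i\omega_0}$ and $\eta=\theta/8$. The event $\Omega\cap\{(4X)^4\le\sqrt T\}$ has probability at least $1-CT^{-p}$. On this event, take the contour
$$\zeta=\Big(1-\frac{R(\varphi)}N\Big)\zeta_*e^{i\varphi},\qquad R(\varphi)=\sqrt T+(1+N|\varphi|)^{\theta/2},\qquad|\varphi|\le\pi.$$
It passes close to the unit circle near $\zeta_*$ and retreats inward at distant frequencies, where $a$ may have deeper zeros.

On and inside this contour, $D\le2R^{2/\theta}$. So (18) gives
$$|a-1|+|B|\le2XR^{-1/4}\le1/2.$$
Thus $a$ has no zero there, and $|B/a|\le1$.

For $|\omega-\omega_0|\le T/N$, we have $D_\omega^\theta\ge c|N\varphi|^\theta-T^\theta$ on the contour. Also $|d\zeta/\zeta|\le C\,d\varphi$. By (21), the quantity in (20) is at most
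$$\frac CL\,e^{C\sqrt T+CT^\theta}\int_{\mathbb R}e^{C|\nu|^{\theta/2}-c|\nu|^\theta}\,d\nu.$$
Since $\theta<1$ and $L\ge\gamma N$, this is at most $e^{T/2}/\sqrt{NL}$ for large $T$. Adding (19) proves (i).

### C. Proof of (ii)

Take the circle $|\zeta|=1-1/(2L)$, on which $R=N/(2L)\ge N^\eta/2$. By (18) with exponent $\eta/8$, with probability at least $1-CN^{-p}$,
$$|a-1|+|B|\le CN^{\eta/4}\sqrt{L/N}\le1/2$$
on and inside the circle.

One summation by parts gives $|\mathcal G(\zeta)|\le C\min(L,|\zeta-e^{-i\omega}|^{-1})$ on the circle. The integral of this bound is at most $C\log(2L)$. Hence (20) is at most $CN^{\eta/4}(\log N)/\sqrt{NL}$, for all $t$ and $\omega$. For the remaining term, apply (19) with $T=\pi$ and take a union bound over $\omega_0=2\pi k/N$. ∎

## S4. Proof of Corollary 1

We return to the original normalization. Put $\hat g(\nu)=\int g(t)e^{-i\nu t}dt$ and $c_j=\frac12A_j(N)e^{i\phi_j(N)}$.

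Suppose that, among all the frequencies $\pm\omega_i$, the closest to $\omega$ is $\omega_j$. The case of $-\omega_j$ is symmetric. Let $\nu=L(\omega-\omega_j)$. Poisson summation and the separation of the frequencies give
$$V^g_{z_0}(t,\omega)=c_je^{i\omega_j(t-N)}\hat g(\nu)+O(1/L).$$
The same formula holds for $g'$, with $i\nu\hat g(\nu)$ in place of $\hat g(\nu)$.

By (19), a union bound and (A2), $\sup_\omega|V_x-V_{z_0}|(N-L,\omega)\to0$ in probability. So, with probability tending to one, $\mathcal M$ contains every $\pm\omega_j$, and each $\omega\in\mathcal M$ satisfies $|\hat g(\nu)|\ge c$. The latter forces $|\nu|\le C$.

Apply Theorem 2(i) at $\omega_0=\omega_j$ to both $g$ and $g'$. Uniformly over these $\omega$,
$$\frac{V^{g'}_{\tilde x}(N,\omega)}{V^g_{\tilde x}(N,\omega)}=i\nu+O_{\mathbb P}(L^{-1/2}).$$
Hence $\hat\omega=\omega_j+O_{\mathbb P}(L^{-3/2})$. Since Theorem 2(i) is uniform over the band and $\hat g(0)=1$, we also get $V_{\tilde x}(N,\hat\omega)=c_j+O_{\mathbb P}(L^{-1/2})$. With $L\asymp\varepsilon^{-2/5}$, these are the stated rates.

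For optimality, we use the standard two-point argument. Start from a harmonic signal in the model whose frequencies are strictly separated. Add $\varepsilon N^2\chi((t-N)/N)$ to its $j$th phase, where $\chi$ is smooth and compactly supported, $|\chi''|\le1$, and $\chi(0)\chi'(0)\ne0$. For small $\varepsilon$, both signals belong to the model.

Their squared $\ell^2(\mathbb Z)$ distance is $O(\varepsilon^2N^5)=O(1)$. The total variation distance between the two Gaussian laws is therefore bounded away from one. At time $N$, their frequencies differ by an amount of order $\varepsilon N\asymp\varepsilon^{3/5}$, and their complex components by an amount of order $\varepsilon N^2\asymp\varepsilon^{1/5}$. Under one of the two laws, any estimator errs by at least half of the corresponding amount with probability bounded below. ∎
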